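# Constrained Reinforcement Learning from Sampled Models Needs Many Samples or Slow Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tabular infinite-horizon reinforcement learning with a concave utility and convex constraints. For this problem, Agarwal, Bai and Aggarwal give an optimistic algorithm with regret $\tilde O(1/\sqrt T)$ and zero violation, and a cheaper posterior sampling algorithm with a Bayesian guarantee. We determine how far sampling can be pushed towards a worst-case guarantee.

Our lower bound covers algorithms that draw $m$ transition vectors per state-action pair, by any randomized function of the transition counts, and solve the constrained problem over them. Suppose the samples put mass $\tilde O(N^{-\beta})$ on impossible transitions after $N$ visits, where $1/2<\beta\le 1$. Then regret plus violation is at least $T^{-(1-\beta)-O(1/(S-m))}$ on an ergodic problem with $S$ states. Thus samplers that contract faster learn more slowly.

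Dirichlet posteriors, inflated posteriors and the bootstrap all have $\beta=1$. They need $S-O(1)$ samples per pair to reach the optimistic rate, and with $S/2$ samples they can fail for $\mathrm e^S$ steps. Both conclusions are tight: one sample attains $\tilde O(T^{-(1-\beta)})$ for every $\beta\in[1/2,1)$, and $S$ samples attain $\tilde O(1/\sqrt T)$ with $\beta=1$, each with zero violation.

## 1 Introduction

A controller that shares a resource among many users typically faces one service requirement per user. When the dynamics are unknown, it must learn them while meeting all of these requirements. Posterior sampling is attractive here because the controller only has to draw a plausible model and pass it to an existing constrained planner.

Agarwal et al. (2022a) study this setting for ergodic Markov decision processes (MDPs). Their optimistic algorithm, UC-CURL, has regret $\tilde O(1/\sqrt T)$ and zero violation on every instance, but solves a program with order $S^2A$ variables. Their posterior sampling algorithm, PS-CURL, needs only $SA$ variables. It also does better in their experiments, even with a misspecified prior. Its guarantee, however, is an average over the prior.

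Without constraints, such a gap can be closed by inflating the posterior and drawing several samples. Agrawal and Jia (2017) use $\tilde O(S)$ samples per state-action pair and ask whether fewer suffice. Tiapkin et al. (2022) reduce the number to a logarithm for episodic problems. It is natural to expect a similar repair of PS-CURL.

We show that constraints obstruct this repair. In our construction, one action is useful only if its transition vector meets $S-2$ narrow two-sided requirements. The true vector meets them, but a few samples span too few dimensions to do so. The planner then uses the action only to offset errors in the *other* sampled rows. Exploration is therefore limited by the sampler's error on transitions it already knows.

Our contributions are as follows. First, we prove a lower bound that allows any sampler based on the counts, any update schedule at least as frequent as doubling, and an arbitrary warm-up. Second, we determine the number of samples that posterior-like samplers need, up to an additive constant. Third, we match the trade-off between contraction and regret, up to $O(1/(S-m))$ in the exponent.

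## 2 Related Works

**Constrained RL:** Worst-case guarantees for average-reward problems are given by Singh et al. (2020), Agarwal et al. (2022a), Chen et al. (2022) and Yu et al. (2026). The general lower bound has order $1/\sqrt T$ (Jaksch et al., 2010; Singh et al., 2020).

The posterior sampling guarantees of Agarwal et al. (2022b), Kalagarla et al. (2023) and Provodin et al. (2024) are Bayesian. The last of these also gives a non-ergodic example in which infeasible sampled programs prevent learning. Our instances are ergodic, and their sampled programs are feasible after a short burn-in.

**Worst-case regret of sampling:** Thompson sampling can need exponential time in combinatorial and linear bandits (Wang and Chen, 2018; Hamidi and Bayati, 2020). The closest result is the cumulative regret bound $\Omega(T^{1-1/d})$ of Zhang and Combes (2021) in dimension $d$. We borrow the idea that an optimal action is neglected when its sample rarely looks good. These results concern particular posteriors and a single sample.

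Gangrade and Saligrama (2025) avoid an exponential dependence on the number of constraints in linear bandits by coupling the perturbations of the constraints. Their sampler uses the form of the constraints, and that of Tiapkin et al. (2022) adds a fictitious state. Both lie outside our class.

| Result | Constraints | Samples per pair | Guarantee | Regret |
|---|---|---|---|---|
| Agrawal and Jia (2017) | No | $\tilde O(S)$ | Worst case | $\tilde O(T^{-1/2})$ |
| Tiapkin et al. (2022), episodic | No | Logarithmic | Worst case | $\tilde O(T^{-1/2})$ |
| PS-CURL | Yes | 1 | Bayesian | $\tilde O(T^{-1/2})$ |
| **This work**, every sampler with exponent $\beta$ | Yes | $m$ | Worst case | $\tilde\Omega(T^{-(1-\beta)-14/(S-1-m)})$ |
| **This work**, exponent $\beta<1$ | Yes | 1 | Worst case | $\tilde O(T^{-(1-\beta)})$ |
| **This work**, exponent 1 | Yes | $S$ | Worst case | $\tilde O(T^{-1/2})$ |

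*Table 1: Dependence of the per-step regret on $T$. The lower bound is on regret plus violation, under the conditions of Corollary 5.6.*

## 3 Problem Formulation

We use the model of Agarwal et al. (2022a), except that the action set may depend on the state. Their algorithms apply unchanged. There are $S\ge2$ states with at most $A$ actions each, and $\mathcal Z$ is the set of state-action pairs. A pair $z$ has an unknown transition vector $P_z$, a reward $r(z)\in[0,1]$ and costs $c_1(z),\dots,c_d(z)\in[0,1]$.

Write $\mathbf 1_s$ for a basis vector and $\mathcal P(\mathcal Z)$ for the probability simplex. For $\rho\in\mathbb R^{\mathcal Z}$ and a kernel $Q$, let

$$\rho(s)=\sum_a\rho(s,a),\qquad \Phi_Q(\rho)=\sum_{s,a}\rho(s,a)(Q_{s,a}-\mathbf 1_s).$$

We call $\rho\in\mathcal P(\mathcal Z)$ an *occupancy measure of $Q$* if $\Phi_Q(\rho)=0$. Its policy is $\pi(a|s)=\rho(s,a)/\rho(s)$, chosen arbitrarily where $\rho(s)=0$. We abbreviate $f(\rho)=f(\langle r,\rho\rangle)$ and $g(\rho)=g(\langle c_1,\rho\rangle,\dots,\langle c_d,\rho\rangle)$.

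**Assumption 3.1.** Every stationary policy induces an irreducible aperiodic chain, in which the expected time to reach any state from any other is at most $T_M$.

**Assumption 3.2.** The rewards, costs, $f$ and $g$ are known. The function $f$ is concave, $g$ is convex, and both are $L$-Lipschitz in $\ell_1$.

**Assumption 3.3.** Some occupancy measure of $P$ has $g(\rho)\le-\delta<0$.

Let $\rho^*$ maximize $f$ among the occupancy measures of $P$ with $g\le0$. Let $\hat\rho$ be the empirical distribution of the first $T$ pairs played. The regret and the violation are

$$R(T)=f(\rho^*)-f(\hat\rho),\qquad C(T)=(g(\hat\rho))_+.$$

## 4 Algorithm

We study the following template, which may depend on $T$. Let $N_e(z,s)$ count the transitions from $z$ to $s$ before epoch $e$, and let $N_e(z)=\sum_sN_e(z,s)$.

> **Algorithm 1 (sample and plan).** Parameters: $m$, $t_0$ and $\kappa\in[2,\infty]$.
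>
> Act arbitrarily for at most $t_0$ steps. Then, at the start $t_e$ of each epoch $e=1,2,\dots$:
>
> 1. Obtain probability vectors $Q_z^1,\dots,Q_z^m$ on the states from the sampler, for every $z$.
> 2. Choose $\epsilon_e\in[0,\delta/4]$ and find a solution $\rho_e$ of
> $$\max_{\rho\in\mathcal P(\mathcal Z),\,Q}\ f(\rho)-\kappa(g(\rho)+\epsilon_e)_+\quad\text{s.t.}\quad\Phi_Q(\rho)=0,\quad Q_z\in\operatorname{conv}\{Q_z^1,\dots,Q_z^m\}.\tag{1}$$
> 3. Play the policy $\pi_e$ of $\rho_e$ until a stopping time $t_{e+1}\in(t_e,3t_e]$.

The value $\kappa=\infty$ means the hard constraint $g\le-\epsilon_e$. In that case any policy may be played if the program is infeasible. Program (1) is the usual planning problem with each action copied $m$ times, so it has $m|\mathcal Z|$ variables.

**Definition 4.1.** A sampler is *oblivious* if its output is a function of $e$, the whole table $N_e(\cdot,\cdot)$, and a random seed independent of the environment. This function may depend on $T,\mathcal Z,r,c_i,f,L,\delta$ and $T_M$, but not on $g$.

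The warm-up actions, epoch times, margins $\epsilon_e$ and tie-breaking may depend on $g$ and on the entire history. Some restriction on the sampler is necessary, since a sampler that reads $g$ could output an optimistic model.

**Definition 4.2.** The *leak* of a sample for $z$ is its mass outside the support of $P_z$. An algorithm has *contraction* $(\Lambda,\beta)$, where $\Lambda\ge1$ and $\beta\in[1/2,1]$, if the following holds on every instance. With probability at least $15/16$, every sample drawn by time $T$ has leak at most $\Lambda(1\vee N_e(z))^{-\beta}$.

The numbers $t_0$ and $\Lambda$ do not depend on $g$. We assume nothing about how a sample distributes its mass within the support.

## 5 Regret Analysis

We first construct the hard instances $\mathcal M(q,\Delta)$, where $q\in\mathcal Q=[\frac1{4S},\frac1{2S}]^{S-2}$ and $\Delta\in(0,1]$. The states are $0,\dots,S-1$, and the process starts at the *hub* $0$.

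- Each state $s\ge1$ has one action, which leads to $s-1$.
- At the hub, the actions *rest* and *work* lead to $0$ or $S-1$ with probability $1/2$ each.
- At the hub, the action *probe* leads to $j\in\{1,\dots,S-2\}$ with probability $q_j$. The remaining probability is split equally between $0$ and $S-1$.

Let $\delta=1/(8S)$, and define

$$y=\rho(0,\text{work}),\qquad w=\rho(0,\text{probe}),\qquad x_j=\rho(j)-\rho(j+1)-q_jw\quad(1\le j\le S-2).$$

The objective and the constraint are

$$f(\rho)=y,\qquad g(\rho)=\max\Big\{w-\delta,\ \ y-\delta+\tfrac\delta4\big(\|x\|_\infty-\Delta w\big)\Big\}.\tag{2}$$

Thus probing relaxes the cap on work, provided that the traffic it creates has the profile $q$.

The costs are the indicators of work, probe and the states $s\ge1$. Hence $d=S+1$ and $L=1$, and $g\le0$ is a system of $2S-3$ linear constraints. Every excursion from the hub lasts at most $S$ steps and covers all states with probability at least $1/4$. The hub also has a self-loop under every action. So Assumption 3.1 holds with $T_M=5S$. Every occupancy measure of $P$ has $x=0$, so always resting satisfies Assumption 3.3.

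The first lemma shows that the agent must probe.

**Lemma 5.1.** *If probe is played at most $\delta T/2$ times, then $R(T)+C(T)\ge\delta^2\Delta/8$.*

*Proof.* Each of the three deterministic policies has $\rho(0)\ge1/S=8\delta$. A mixture of their occupancy measures therefore has $w=\delta$ and $y=\delta+\delta^2\Delta/4$, and it is feasible. Hence $R(T)\ge\delta+\delta^2\Delta/4-y(\hat\rho)$. By (2), $C(T)\ge y(\hat\rho)-\delta-\delta\Delta w(\hat\rho)/4$. Add the two inequalities. ∎

Say that an epoch *misses* if every $p$ in the convex hull of the probe's samples has $\max_{1\le j\le S-2}|p_j-q_j|>2\Delta$. In such an epoch, probing is limited by the leak of the other rows.

**Lemma 5.2.** *Suppose that in epoch $e$ all samples at states $s\ge1$ have leak at most $1/(2S)$. Let $\ell$ be the largest leak of a sample for any pair other than probe. Then (1) is feasible, and $\pi_e$ gives probability at least $\delta/2$ to each of rest and work. If the epoch misses, then $\pi_e(\mathrm{probe}\,|\,0)\le4S\ell/\Delta$.*

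*Proof sketch.* Comparison with a plan that never probes gives $\|x\|_\infty\le\Delta w+\ell$. The sampled flow equations give $\|x\|_\infty\ge2\Delta w-\ell$. The complete proof is in Appendix B.1. ∎

It remains to show that epochs miss, whatever the sampler. Let $k=S-1-m$.

**Lemma 5.3.** *Let $k\ge1$, $T\ge48S$, $n\ge1$ and $\Delta=T^{-7/k}/(160S^{5/2}\sqrt n)$. For every algorithm with an oblivious sampler there is $q\in\mathcal Q$ such that, with probability at least $7/8$, every epoch with $t_e\le T$ and $N_e(\mathrm{probe})\le n$ misses.*

*Proof sketch.* After $n$ probes, a uniformly random $q$ is still spread at scale about $1/\sqrt n$, while the samples span an affine space of codimension at least $k$. Given the probe outcomes, the sampler has at most $ST^6$ possible inputs, which permits a union bound. The complete proof is in Appendix B.2. ∎

Together, the lemmas bound the number of probes by roughly $T^{1-\beta}/\Delta$. This stays below $n$ when $\sqrt n$ is roughly $T^{1-\beta+7/k}$, which yields our main result. It is proved in Appendix B.3.

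**Theorem 5.4.** *There is an absolute constant $c_0$ with the following property. Consider any version of Algorithm 1 with an oblivious sampler, contraction $(\Lambda,\beta)$ and $k=S-1-m\ge1$. Let $T\ge3$ and*

$$B=c_0\big(S^6\Lambda T^{1-\beta}\log T+\sqrt{t_0}\big),$$

*and suppose $32SB^2\le T^{1-14/k}$. Then there is an instance $\mathcal M(q,\Delta)$ on which, with probability at least $2/3$,*

$$R(T)+C(T)\ \ge\ \frac{T^{-14/k}}{c_0S^5B}.$$

### 5.1 Posterior Sampling Algorithm

The empirical model and the bootstrap have no leak, so they have $\beta=1$. Posteriors have the same exponent, even after inflation.

**Lemma 5.5.** *Let $\alpha\in(0,\infty)^S$, $\tau>0$ and $p=\lceil\log(16mSAT)\rceil$. Fresh samples from $\operatorname{Dir}((N_e(z,\cdot)+\alpha)/\tau)$ have contraction $(1+\mathrm e(\|\alpha\|_1+p\tau),\,1)$.*

*Proof.* Let $N=N_e(z)\ge1$, and let $a$ be the mass of $\alpha$ outside the support of $P_z$. The leak is zero or a Beta variable, with $p$-th moment

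$$\prod_{i=0}^{p-1}\frac{a+i\tau}{N+\|\alpha\|_1+i\tau}\le\Big(\frac{\|\alpha\|_1+p\tau}{N}\Big)^p.$$

Apply Markov's inequality and a union bound over at most $mSAT$ samples. ∎

The argument also covers any joint prior whose density is within a factor $\chi$ of a product of Dirichlet densities. Posterior probabilities then grow by at most $\chi^2$, so it suffices to add $\lceil2\log\chi\rceil$ to $p$.

Substituting into Theorem 5.4 gives the following.

**Corollary 5.6.** *Let the sampler be oblivious, and let $\Lambda$ and $t_0$ be polynomial in $S$ and $\log T$. Each bound below holds with probability at least $2/3$ on some instance.*

1. *For fixed $S$ and $\beta>1/2+7/k$, we have $R(T)+C(T)=\tilde\Omega(T^{-(1-\beta)-14/k})$.*
2. *If $\beta=1$ and $m\le S-30$, this is $\tilde\Omega(T^{-14/29})$, so the rate $\tilde O(1/\sqrt T)$ is impossible.*
3. *If $\beta=1$, $S\ge60$ and $m\le S/2$, then $R(T)+C(T)\ge1/\mathrm{poly}(S)$ for every horizon with $\mathrm{poly}(S)\le T\le\mathrm e^S$.*

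PS-CURL is the case $m=1$, $\kappa=\infty$ and $\epsilon_e=K\sqrt{(\log t_e)/t_e}$. Its doubling rule satisfies $t_{e+1}\le3t_e$ once $t_e\ge SA$. We count the earlier epochs, and those before $\epsilon_e$ settles below $\delta/4$, as warm-up. With any Dirichlet prior, any fixed $K$ and $S\ge31$, its worst-case regret plus violation is therefore $\tilde\Omega(T^{-14/(S-2)})$.

Repairing it by drawing more samples requires a program with at least $(S-29)|\mathcal Z|$ variables, the same order as UC-CURL. A warm-up of $\sqrt T$ steps does not repair it either, since Theorem 5.4 then gives $\tilde\Omega(T^{-1/4-14/(S-2)})$.

These are minimax statements, and the instance depends on $T$. They do not contradict a Bayesian regret bound.

### 5.2 Further Modifications

We now show that the dependence on $\beta$ and the threshold for $m$ are both tight. Fix an integer $H\ge\sqrt T$ and a large absolute constant $c_1$, and set

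$$\iota=\lceil10\log(SAT)\rceil,\qquad\alpha=\iota^3,\qquad\tau=7000S^2A\iota^6,$$

$$n_0=64S^4T_M^2\tau\iota,\qquad\gamma=c_1S^6A^2T_M^3\iota^8\,\frac HT.$$

Run Algorithm 1 with uniformly random actions for $t_0=\lceil64AT_Mn_0\rceil$ steps. Use epochs of length $\min(t_e,H)$, a fixed tie-breaking rule, $\kappa=\max(2,4L/\delta)$ and $\epsilon_e=\epsilon=5Ld\gamma$. We consider two oblivious samplers. For a pair $z$, write $n_j=N_e(z,j)$ and $N=N_e(z)$.

**Restart sampler ($m=1$).** Draw $Q_z\sim\operatorname{Dir}(((n_j+\alpha)/\tau)_j)$ independently for each $z$. Choose a state uniformly at random, and draw $U$ uniformly from the probability vectors that vanish there. With $\eta=1/H$, output $(1-\eta)Q_z+\eta U$ for every $z$.

**Simplex sampler ($m=S$).** Let $j_0$ be a most frequent successor of $z$. Set $\underline p_j=(\sqrt{n_j}-\sqrt\iota)_+^2/N$ and $\overline p_j=(\sqrt{n_j}+\sqrt\iota)^2/N$. Let $Q_z^{j_0}$ have entries $\underline p_j$ for $j\ne j_0$, with the remaining mass at $j_0$. Output it together with

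$$Q_z^j=Q_z^{j_0}+S(\overline p_j-\underline p_j)(\mathbf 1_j-\mathbf 1_{j_0}),\qquad j\ne j_0.$$

If $N<n_0$, output the empirical row instead, or any row if $N=0$. This is a deterministic relative of the simple optimistic sampling of Agrawal and Jia (2017).

**Theorem 5.7.** *Suppose $\gamma\le1$ and $\epsilon\le\delta/4$. With either sampler, with probability at least $1-T^{-2}$,*

$$C(T)=0\qquad\text{and}\qquad R(T)\le4\kappa Ld\gamma.$$

The proof is in Appendix C.

For $H=\lceil T^\beta\rceil$ we have $\eta\le N^{-\beta}$, so Lemma 5.5 shows that the restart sampler has exponent $\beta$. Its regret is $\tilde O(T^{-(1-\beta)})$. The simplex sampler has leak at most $S\iota/N$, so it has exponent 1. Its regret is $\tilde O(1/\sqrt T)$ for $H=\lceil\sqrt T\rceil$. In both cases $\Lambda$ and $t_0$ are polynomial in $S,A,T_M$ and $\log T$.

## 6 Conclusion

We studied constrained reinforcement learning from models sampled without reference to the constraints. With a short warm-up and at most $S/2$ samples per pair, the best worst-case regret at contraction exponent $\beta>1/2$ is $T^{-(1-\beta)}$, up to $O(1/S)$ in the exponent. At the exponent of a Dirichlet posterior, the number of samples needed to match the rate of UC-CURL lies between $S-29$ and $S$.

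We have not determined the exact exponent for fixed $S-m$. Our upper bounds serve to show tightness: they need $T$, $T_M$ and $\delta$, and their polynomial factors are worse than those of UC-CURL.

## A Concentration Bound Results

We use Azuma's inequality and the following standard facts.

**(A1)** Let $Y_i\in[0,1]$ be adapted, with conditional means $\bar Y_i$. With probability at least $1-\mathrm e^{-u}$, for all $n$,
$$\sum_{i\le n}Y_i\ge\tfrac12\sum_{i\le n}\bar Y_i-u.$$
This is Ville's inequality for the supermartingale $\exp\sum_i(\bar Y_i/2-Y_i)$.

**(A2)** If $X\sim\operatorname{Bin}(N,p)$, then $|\sqrt X-\sqrt{Np}|\le\sqrt u$ with probability at least $1-2\mathrm e^{-u}$. This follows from Chernoff's bound and $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$.

**(A3)** A $\operatorname{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017).

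**(A4)** For a probability vector $\mu$ and $c>0$, $\operatorname{Dir}(c\mu)$ is the law of $\sum_{i\ge1}w_i\mathbf 1_{X_i}$. Here the $X_i$ are i.i.d. from $\mu$ and independent of the random probability weights $w_i$. These weights satisfy $\mathbb E\sum_{i>M}w_i=(c/(c+1))^M$ (Sethuraman, 1994).

## B Regret Lower Bound

### B.1 Proof of Lemma 5.2

Let $(\rho,Q)$ satisfy the flow and convex hull conditions in (1). For $s\ge1$, the flow equations give $\rho(s-1)\ge(1-\frac1{2S})\rho(s)$. Hence

$$\rho(0)\ge\tfrac12\max_s\rho(s)\ge\tfrac1{2S}=4\delta.\tag{3}$$

For $1\le j\le S-2$, the quantity $\rho(j)-\rho(j+1)-wQ_{\rm probe}(j)$ equals the mass leaked into $j$ minus the mass leaked by state $j+1$. Both lie in $[0,\ell]$, so

$$\big|x_j-w(Q_{\rm probe}(j)-q_j)\big|\le\ell.\tag{4}$$

Let $y_0=\delta-\epsilon_e-\delta\ell/4\ge\delta/2$, and fix any admissible $Q$. Always resting gives $y=w=0$. Always working gives $w=0$ and, by (3), $y\ge4\delta$. Some mixture thus has $w=0$ and $y=y_0$. By (4) it has $g\le-\epsilon_e$. So (1) is feasible, with value at least $y_0$.

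Now let $\rho$ be an optimal solution, and put $v=(g(\rho)+\epsilon_e)_+$. Since $\kappa\ge2$, optimality and (2) give

$$y_0+2v\le y\le\delta-\epsilon_e+v-\tfrac\delta4(\|x\|_\infty-\Delta w).$$

Therefore

$$v+\tfrac\delta4\|x\|_\infty\le\tfrac\delta4(\ell+\Delta w).\tag{5}$$

It follows that $v\le\delta/2$, $w\le\delta+v\le3\delta/2$ and $\delta/2\le y\le7\delta/4$. By (3), rest has mass at least $3\delta/4$. This proves the claim for rest and work.

If the epoch misses, (4) gives $\|x\|_\infty\ge2\Delta w-\ell$, while (5) gives $\|x\|_\infty\le\Delta w+\ell$. Hence $w\le2\ell/\Delta$, and (3) completes the proof. ∎

### B.2 Proof of Lemma 5.3

Draw $q$ uniformly from $\mathcal Q$. Generate the outcomes $X=(X_1,\dots,X_n)$ of the first $n$ probes in advance, and let $\omega$ be the sampler's seed.

**Inputs of the sampler.** Label an epoch by its index, the current state, the number $i\le n$ of probes so far, and the four transition counts of rest and work. There are at most $ST^6$ labels.

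A label and $X$ determine the whole count table. Indeed, the count of a state $s\ge1$ is the number of hub transitions that landed at or above $s$, less one if the current state is at or above $s$. The sampler's function is the same for all $q$. So for each label, the probe's samples are a function of $(X,\omega)$.

**The posterior of $q$.** Let $b_j$ count the outcomes equal to $j$, for $1\le j\le S-2$. Let $b_0$ count the remaining outcomes, and put $q_0=1-\sum_jq_j\ge1/2$. Given $(X,\omega)$, the density of $q$ on $\mathcal Q$ is proportional to $\mathrm e^{\psi(q)}$, where

$$\psi(q)=b_0\log q_0+\sum_{j=1}^{S-2}b_j\log q_j.$$

At the true $q$, the derivative $\partial_j\psi$ has mean zero and variance $n(1/q_j+1/q_0)\le5Sn$. Put $G=40S^{3/2}\sqrt n$. By Markov's inequality, the event $\mathcal G=\{\|\nabla\psi(q)\|_1\le G\}$ fails with probability at most $\sqrt5/40<1/16$.

Throughout $\mathcal Q$ we have $|v^\top\nabla^2\psi\,v|\le16S^2n\|v\|_\infty^2$. On $\mathcal G$, Taylor's formula therefore gives

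$$\mathrm e^{\psi(q+v)}\ge\tfrac13\mathrm e^{\psi(q)}\qquad\text{whenever }q+v\in\mathcal Q,\ \|v\|_\infty\le1/G.\tag{6}$$

**One label.** Fix a label and condition on $(X,\omega)$. Restricted to coordinates $1,\dots,S-2$, the samples lie in an affine space $\mathcal H$ of dimension $m-1$. Choose $m-1$ coordinates $I$ that give a minor of largest absolute value in a basis matrix for its directions. Let $J$ be the other $k$ coordinates. By Cramer's rule, $\mathcal H$ is a graph $p_j=\phi_j(p_I)$, $j\in J$, where each $\phi_j$ is affine with slopes in $[-1,1]$.

Condition also on $q_I$. If $q$ is within $2\Delta$ of $\mathcal H$ in $\ell_\infty$, then $|q_j-\phi_j(q_I)|\le2m\Delta$ for all $j\in J$. This confines $q_J$ to a box of volume $(4m\Delta)^k$.

The vectors $v$ in (6) that are supported on $J$ form a set of volume at least $G^{-k}$, because $1/G\le1/(4S)$. So the conditional density of $q_J$ is at most $3G^k$ wherever $\mathcal G$ holds. The probability that $\mathcal G$ holds and this label does not miss is thus at most

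$$3(4m\Delta G)^k\le3T^{-7}.$$

Summing over labels, the total failure probability is at most $1/16+3S/T\le1/8$. This is an average over $q$, so the bound holds for some fixed $q$. ∎

### B.3 Proof of Theorem 5.4

Let $n=\lceil B^2T^{14/k}\rceil$. The hypothesis gives $n\le\delta T/2$ and $T\ge48S$. Take $\Delta$ and $q$ from Lemma 5.3.

Assume the events of Lemma 5.3 and Definition 4.2. Assume also (A1) with $u=4$ for three sequences of indicators: transitions from the hub to $S-1$, plays of rest, and plays of work. Let $T_1=3(t_0+64S^3\Lambda^2)$.

**The other rows are learned.** The hub is visited in every window of $S$ steps, and each visit leads to $S-1$ with probability at least $1/4$. Before time $t$, every state $s\ge1$ thus has count at least $t/(8S)-6$. For $t\ge96S$ this is at least $t/(16S)$.

A step $t\ge T_1$ lies in an epoch with $t_e\ge t/3\ge64S^3\Lambda^2$. In that epoch, the leak at states $s\ge1$ is at most $\Lambda\sqrt{16S/t_e}\le1/(2S)$, so Lemma 5.2 applies. Consequently, before any time $t\ge4T_1$, rest and work each have count at least

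$$\frac1{32S}\Big(\frac{t-T_1}S-1\Big)-4\ge\frac t{128S^2}.$$

The epoch containing a step $t\ge12T_1$ therefore has $\ell\le384\Lambda S^2t^{-\beta}$.

**The probe is neglected.** If that epoch also has $N_e(\mathrm{probe})\le n$, it misses, and Lemma 5.2 gives

$$\pi_e(\mathrm{probe}\,|\,0)\le p_t:=1536\Lambda S^3t^{-\beta}/\Delta.$$

Let $Z$ count the steps $t\le T$ after the warm-up at which probe is played while its probability is at most $p_t$. We have $\sum_{t\le T}t^{-\beta}\le2T^{1-\beta}\log T$ and $1/\Delta\le160S^{5/2}n/B$. So, without conditioning on any event,

$$\mathbb EZ\le\sum_{t\le T}p_t\le5\cdot10^5\,n/c_0\le n/32$$

for large $c_0$. Thus $Z\le n/2$ with probability at least $15/16$. Also $12T_1\le B^2/2\le n/2$.

Suppose probe were played $n+1$ times. Each of these first $n+1$ plays either precedes time $12T_1$ or is counted by $Z$, which is a contradiction. So probe is played at most $\delta T/2$ times, and Lemma 5.1 gives

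$$R(T)+C(T)\ge\frac{\Delta}{512S^2}\ge\frac{T^{-14/k}}{c_0S^5B}.$$

The events used fail with total probability at most $\frac18+\frac1{16}+3\mathrm e^{-4}+\frac1{16}<\frac13$. ∎

## C Proof of Theorem 5.7

Let $F=f-\kappa(g+\epsilon)_+$. This function is concave and $L_F$-Lipschitz in $\|\rho\|_1$, with $L_F=2\kappa Ld$. Let $\rho^\circ$ maximize $F$ over the occupancy measures of $P$, with value $F^\circ$. Put $\lambda=2T_ML_F$, and write $\rho_\pi$ for the true occupancy measure of $\pi$.

Call an epoch *full* if it has length $H$ and ends by time $T$. At most $t_0+3H$ steps lie outside the $E$ full epochs. Since $\gamma\le1$, we have $EH\ge T/2$ and $8T_M\le H\le T$. In a given epoch, define

$$\sigma_z=2S\sqrt{\frac{\tau\iota}{n_0\vee N_e(z)}}\le\frac1{4ST_M},$$

$$Y(\rho)=\sum_z\sigma_z\rho(z)+2S^2\sum_z\rho^\circ(z)\min\{\sigma_z,H\sigma_z^2\rho(z)\}\in[0,S].$$

Call the counts *good* if $N_e(z)\ge n_0$ and $|\sqrt{N_e(z,j)}-\sqrt{N_e(z)P_z(j)}|\le\sqrt\iota$ for all $z$ and $j$.

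### C.1 Bounding the effect of model error

The next lemma is a form of the Bellman error identity of Agarwal et al. (2022a).

**Lemma C.1.** *Let $\rho\in\mathcal P(\mathcal Z)$ have policy $\pi$.*

1. *If $\Phi_Q(\rho)=0$, then $\|\rho-\rho_\pi\|_1\le T_M\sum_z\rho(z)\|Q_z-P_z\|_1$.*
2. *If $\max_z\|Q_z-P_z\|_1\le1/(2T_M)$, then $\rho$ is within $2T_M\|\Phi_Q(\rho)\|_1$ of an occupancy measure of $Q$.*

*Proof.* Let $x(s,a)=x(s)\pi(a|s)$ have total mass zero. Let $h$ be the bias of $\pi$ under $P$ for the reward $\mathbb I\{x(s,a)>0\}$. A difference $h(s)-h(s')$ is the expected centered reward collected before hitting $s'$, so $h$ has span at most $T_M$. The Poisson equation gives $\|x\|_1/2=-\langle h,\Phi_P(x)\rangle$. Since $\Phi_P(x)$ sums to zero,

$$\|x\|_1\le T_M\|\Phi_P(x)\|_1.$$

For part 1, take $x=\rho-\rho_\pi$. For part 2, take $x=\rho-\rho'$, where $\rho'$ is stationary for $\pi$ under $Q$. Then $\|x\|_1\le T_M\|\Phi_Q(\rho)\|_1+\|x\|_1/2$. ∎

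### C.2 Recentering the inflated posterior

Fix good counts, and let $\mathbb E$ denote expectation over the restart sampler's $(Q,U)$. Call $Q$ *typical* if $\|Q_z-P_z\|_1\le\sigma_z/2$ for all $z$. Let $\theta=9S^2A\mathrm e^{-\iota}$.

**Lemma C.2.** *There is a law for $Q$ with independent rows, whose expectation we write as $\mathbb E_0$, such that:*

1. *$\|\mathbb E_0Q_z-P_z\|_1\le2\mathrm e^{-\iota}$ for all $z$;*
2. *$\mathbb E_0\phi\le\mathrm e\,\mathbb E\phi+\mathrm e^{1-\iota}$ for every $\phi$ with values in $[0,1]$;*
3. *under both laws, $Q$ is typical with probability at least $1-\theta$.*

*Proof.* Fix a row and drop the index $z$. Let $N'=N+S\alpha$ and $\mu_j=(n_j+\alpha)/N'$. We have $N\ge\tau\ge S\alpha\iota$.

Use (A4) with $c=N'/\tau$, and let $M=\lceil3N\iota/\tau\rceil\le4N\iota/\tau$. Define the new law by drawing the first $M$ atoms from $P$ instead of $\mu$. The remaining atoms have expected weight at most $\mathrm e^{-M/(c+1)}\le\mathrm e^{-\iota}$, which proves part 1.

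Good counts satisfy $|NP(j)-n_j|\le3\sqrt{\iota(n_j+\alpha)}$. The likelihood ratio $\varrho_j=P(j)/\mu_j$ of one atom has mean one under $\mu$, and it obeys

$$\varrho_j\le(1+3/\iota)(1+1/\iota)\le\mathrm e^{4/\iota},$$

$$\operatorname{Var}_\mu\varrho\le\sum_j\mu_j\Big(\varrho_j-\frac{N'}N\Big)^2=\frac{N'}{N^2}\sum_j\frac{(NP(j)-n_j-\alpha)^2}{n_j+\alpha}\le\frac{32S\alpha}N.$$

Taylor's formula gives $\mathbb E\varrho^{\iota+1}\le1+\mathrm e^4\iota^2\operatorname{Var}_\mu\varrho$. Let $\Pi$ be the product of these ratios over all modified atoms in all rows. Then

$$\mathbb E_0\Pi^\iota=\mathbb E\Pi^{\iota+1}\le\exp(128\mathrm e^4S^2A\iota^6/\tau)\le\mathrm e.$$

Hence $\Pi>\mathrm e$ has probability at most $\mathrm e^{1-\iota}$ under the new law, which proves part 2.

By (A3), under the original law $\|Q-\mu\|_1\le S\sqrt{\tau\iota/(2N)}$ in every row, except with probability $2S^2A\mathrm e^{-\iota}$. Also $\|\mu-P\|_1\le\sqrt{\operatorname{Var}_\mu\varrho}\le\sqrt{32S\alpha/N}$. These bounds sum to at most $\sigma_z/2$. Part 2 transfers the conclusion to the new law. ∎

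### C.3 Bounding the gap in one epoch

The next lemma replaces optimism. It shows that the planned value can be far below $F^\circ$ only if the planner explores in expectation.

**Lemma C.3.** *With good counts, the solution $\rho_e$ for any typical draw of the restart sampler satisfies*

$$F^\circ-F(\rho_e)\le\lambda(7\eta+3\bar Y_e),$$

*where $\bar Y_e$ is the mean of $Y_e=Y(\rho_e)$ given the history before the draw.*

*Proof.* For a kernel $Q$ and any $u\in\mathbb R^S$ with sum one, define

$$V(Q,u)=\max_{\rho\in\mathcal P(\mathcal Z)}\ F(\rho)-\lambda\|\Phi_{(1-\eta)Q+\eta u}(\rho)\|_1,$$

and let $\rho_{Q,u}$ be a maximizer. If $Q$ is typical and $u$ is a probability vector, the kernel here is within $1/(2T_M)$ of $P$. By Lemma C.1(2), $V(Q,u)$ is then the value of (1), and we take $\rho_{Q,u}$ to be the planner's solution.

The flow term is jointly affine in $(\rho,u)$, so $V(Q,\cdot)$ is concave. Moreover,

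$$V(Q,u)-V(Q',u')\le\lambda\sum_z\rho_{Q,u}(z)\|Q_z-Q'_z\|_1+\lambda\eta\|u-u'\|_1.\tag{7}$$

**Step 1: concavity in the restart.** Let $\xi=\sum_z\rho^\circ(z)(Q_z-P_z)$, and let $u^\circ$ be the state marginal of $\rho^\circ$. At $u^*=u^\circ-\frac{1-\eta}\eta\xi$, the flow term of $\rho^\circ$ vanishes. So, for almost every $u$ in the simplex,

$$F^\circ\le V(Q,u^*)\le V(Q,u)+2\lambda\eta-\tfrac{1-\eta}\eta\,\partial_\xi V(Q,u).$$

Let $U_j$ be uniform on the facet $\{u_j=0\}$, independently of everything else. The average of $\partial_\xi V(Q,\cdot)$ over the simplex equals $-(S-1)\sum_j\xi_j\mathbb E_{U_j}V(Q,U_j)$. For $\xi=\mathbf 1_i-\mathbf 1_j$, this follows by integrating along segments parallel to $\xi$, and the general case follows by linearity. This is the simplex version of the identity used by Flaxman et al. (2005).

Average over $u$, then over $Q$ under the law of Lemma C.2, and use (7). This gives

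$$F^\circ\le\mathbb E_0V(Q,U)+4\lambda\eta+\frac{(1-\eta)(S-1)}\eta\sum_z\rho^\circ(z)\,I_z,\tag{8}$$

where $I_z=\mathbb E_0\sum_j(Q_z-P_z)(j)\,V(Q,U_j)$.

**Step 2: redrawing one row.** Fix $z$ and put $v=Q_z-P_z$, which sums to zero. Let $Q'$ be $Q$ with row $z$ redrawn independently. Then $Q'$ is independent of $v$, and the values $V(Q',U_j)$ differ by at most $2\lambda\eta$. By Lemma C.2(1), $\mathbb E_0\sum_jv_jV(Q',U_j)\le\lambda\eta\theta$.

Let $D_j=V(Q,U_j)-V(Q',U_j)$. These numbers differ by at most $4\lambda\eta$, so

$$\sum_jv_jD_j\le\|v\|_1\min\{2\lambda\eta,\max_j|D_j|\}\le4\lambda\eta.$$

If $Q$ and $Q'$ are both typical, then $\|v\|_1\le\sigma_z/2$, and (7) gives $|D_j|\le\lambda\sigma_z\max\{\rho_{Q,U_j}(z),\rho_{Q',U_j}(z)\}$. In that case

$$\sum_jv_jD_j\le\lambda\sigma_z\sum_j\sum_{Q''\in\{Q,Q'\}}\min\{\eta,\sigma_z\rho_{Q'',U_j}(z)\}.$$

The other case has probability at most $2\theta$. Since $U$ is a uniform mixture of the $U_j$,

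$$I_z\le2S\lambda\sigma_z\,\mathbb E_0\min\{\eta,\sigma_z\rho_{Q,U}(z)\}+9\lambda\eta\theta.\tag{9}$$

**Step 3: comparison with the actual draw.** We compare two samples, as Abeille and Lazaric (2017) do. The actual draw is typical, so (7) gives

$$\mathbb E_0V(Q,U)\le F(\rho_e)+\lambda\,\mathbb E_0\sum_z\sigma_z\rho_{Q,U}(z)+2\lambda\eta+2\lambda\theta.$$

Together with (8) and (9), this yields

$$F^\circ-F(\rho_e)\le\lambda\big(6\eta+\mathbb E_0Y(\rho_{Q,U})+11S\theta\big).$$

Lemma C.2(2) gives $\mathbb E_0Y(\rho_{Q,U})\le\mathrm e\,\mathbb EY(\rho_{Q,U})+S\theta$. The maximizer $\rho_{Q,U}$ is the planner's solution whenever $Q$ is typical, so $\mathbb EY(\rho_{Q,U})\le\bar Y_e+S\theta$. Finally, $15S\theta\le1/T\le\eta$. ∎

Now consider the simplex sampler with good counts. Here $\underline p_j\le P_z(j)\le\overline p_j$ and

$$S(\overline p_j-\underline p_j)\le4S\sqrt{\iota/N}\le\sigma_z/2\le1/S\le Q_z^{j_0}(j_0).$$

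So the samples are probability vectors, and their convex hull has $\ell_1$ diameter at most $\sigma_z$. The hull contains $P_z$, with weight $(P_z(j)-\underline p_j)/(S(\overline p_j-\underline p_j))\le1/S$ on $Q_z^j$ for $j\ne j_0$. Hence $F(\rho_e)\ge F^\circ$.

For either sampler, Lemma C.1(1) therefore gives

$$F^\circ-F(\rho_{\pi_e})\le\lambda(8\eta+3\bar Y_e+Y_e).\tag{10}$$

### C.4 Summing over epochs

All sums here are over full epochs. Let $W_e(z)=H\sum_{e'<e}\rho_{e'}(z)$.

**Counts.** Split the warm-up and each full epoch into blocks of $\lceil2T_M\rceil+1\le4T_M$ steps. By Markov's inequality, a stationary policy $\pi$ plays $(s,a)$ within a block with probability at least $\pi(a|s)/2$. Apply (A1) with $u=\iota$. The warm-up gives every pair at least $n_0$ visits.

A full epoch has at least $H/(8T_M)$ blocks, and $\pi_e(a|s)\ge\rho_e(s,a)$. So another application of (A1) gives

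$$N_e(z)\ge n_0+\frac{W_e(z)}{32T_M}-\iota\ge\frac{1+W_e(z)}{32T_M}.$$

By (A2) the counts are good in every epoch, and by Lemma C.2(3) all restart draws are typical. Also, (A1) gives $\sum_e\bar Y_e\le2\sum_eY_e+2S\iota$.

**Widths.** We have $\sigma_z^2\le\Gamma/(1+W_e(z))$, where $\Gamma=128S^2\tau\iota T_M$. Fix $z$, and write $a_e=H\rho_e(z)\le H$ and $W=\sum_ea_e$. Telescoping gives

$$\sum_e\frac{a_e}{\sqrt{1+W_e}}\le2\sqrt W+H,\qquad\sum_e\min\Big\{1,\frac{a_e}{1+W_e}\Big\}\le2\log(1+W).$$

Since $W\le T\le H^2$, we obtain

$$\sum_eY_e\le3SA\sqrt\Gamma+2S^2\Gamma\iota=O(S^6A^2T_M\iota^8).$$

Let $\bar\rho=\frac1E\sum_e\rho_{\pi_e}$. Average (10), using the concavity of $F$, $1/E\le2H/T$ and $\eta\le H/T$. For large $c_1$,

$$F^\circ-F(\bar\rho)\le L_F\gamma.\tag{11}$$

**Realized visits.** Fix $z$, and let $h_e$ be the bias of $\pi_e$ for the indicator of $z$. The terms

$$\mathbb I\{z_t=z\}-\rho_{\pi_e}(z)+h_e(s_{t+1})-h_e(s_t)$$

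are martingale differences bounded by $2T_M$. The bias terms telescope to at most $T_M$ per epoch. By Azuma's inequality,

$$\|\hat\rho-\bar\rho\|_1\le\frac{2(t_0+3H)+SAT_M(2\sqrt{2T\iota}+E)}T\le\gamma.\tag{12}$$

All events in this subsection hold together, except with probability at most $20S^2AT\mathrm e^{-\iota}\le T^{-2}$.

### C.5 Bounding regret and constraint violations

We finish with the Slater mixture argument of Agarwal et al. (2022a). Let $v=(g(\bar\rho)+\epsilon)_+$. Mix $\bar\rho$ with the measure of Assumption 3.3, giving the latter weight $v/(v+\delta-\epsilon)\le2v/\delta$. The mixture has $g\le-\epsilon$, so

$$F^\circ\ge f(\bar\rho)-2Lv/\delta\ge F(\bar\rho)+\kappa v/2.$$

By (11), $v\le4Ld\gamma$. By (12), $g(\hat\rho)\le-\epsilon+5Ld\gamma=0$, so $C(T)=0$.

Mixing $\rho^*$ with the same measure, at weight $\epsilon/\delta$, gives $F^\circ\ge f(\rho^*)-L\epsilon/\delta$. Since $f\ge F$, (11) and (12) yield

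$$R(T)\le L\epsilon/\delta+L_F\gamma+L\gamma\le4\kappa Ld\gamma.\qquad∎$$
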